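# Lower Bounds for Local Liftings with Few States per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sinclair–Jerrum chain samples a leaf of a tree of depth $d$, given estimates of the subtree sizes that are correct within ratio $1+\delta$. For $1/d\le\delta\le1$, Hayes and Sinclair found a local lifting of this chain with two states per node and mixing time $O(\delta d^2)$. They asked for a faster local construction, and suggested using more momentum values. We prove that any lifting with $k$ states per node, whose stationary flows are determined by neighborhoods of radius $R$, has mixing time $\Omega(\delta d^2/(Rk^3))$ on some tree of branching factor $\mathrm{poly}(d)$. Their bound is therefore optimal for bounded $k$ and $R$, over the whole range of $\delta$. If the construction ignores node names, the tree can be binary, with $R+\log(2/\delta)$ in place of $R$. Conversely, we achieve mixing time $O(\delta d^2/k)$ with radius 1 whenever $4\le k\le\min\{c_0\delta^{-1/2},\delta d\}$, where $c_0$ is a constant. This is optimal among constructions of bounded radius whose flows scale with the estimates and depend affinely on their jumps.

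## 1 Introduction

### 1.1 Background and motivation

A lifting splits each state of a Markov chain into several copies and divides the stationary flow on each edge among them [3,4]. The copies can record a direction of travel, which may let the lifted chain move ballistically where the original one diffuses. Chen, Lovász and Pak [3] determined the best possible speedup, but their construction needs global knowledge of the chain.

Hayes and Sinclair [7] showed that local knowledge can be enough for a substantial speedup. Their setting is a tree with all leaves at depth $d$, in which the number of leaves below each node is known within ratio $1+\delta$. The reversible chain of Sinclair and Jerrum [13] needs $\Omega(d^2)$ steps to mix. The lifting in [7] gives each node an upward and a downward copy. Inconsistencies among the estimates make the particle change direction at rate $O(\delta)$, and the mixing time is $O(\delta d^2)$ for all $\delta\in[1/d,1]$.

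In this range the optimal lifting has mixing time $O(d)$. The first open question in [7] is whether a local construction can match it. The authors report progress on paths, obtained by keeping several momentum values in place of two. This raises a quantitative question: how much speed can a given number of momentum values buy?

### 1.2 Results

A *local rule* of *width* $k$ and *radius* $R$ gives each node at most $k$ states, and computes the flows leaving them from the part of the tree within distance $R$. The computation is unrestricted. It may use node names, depths and the exact values of the estimates.

Our main result (Theorem 4.1) is that, for $\delta\in[1/d,1]$, every such rule has worst-case mixing time
$$\Omega\!\left(\frac{\delta d^2}{Rk^3}\right)$$
on some tree of branching factor $\mathrm{poly}(d)$. Thus no rule of bounded width and radius improves the bound of [7] by more than a constant factor. At bounded radius, a further speedup by a factor $K$ needs $\Omega(K^{1/3})$ states per node, and mixing time $O(d)$ needs $\Omega((\delta d)^{1/3})$. For rules that ignore node names, the bound holds on binary trees with $R+\log(2/\delta)$ in place of $R$.

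The polynomial dependence on $k$ is necessary. For $4\le k\le\min\{c_0\delta^{-1/2},\delta d\}$ we give a rule of radius 1 with mixing time $O(\delta d^2/k)$ on every tree (Theorem 5.1). We match this from below for rules of bounded radius that are *scale-free* and *affine* (Theorem 5.2), a class containing both our rule and that of [7]. For general rules we do not close the gap between $k$ and $k^3$.

The hard trees have side branches of relative weight about $\delta$, each present or absent according to a coin. A fast chain must supply these branches with particles that keep their direction. A harmonic function takes only $k$ values at a node, so it cannot make the required adjustment smoothly. It must either dissipate energy or respond to the coin by a jump. When the coins are revealed from the bottom up, these jumps are increments of a bounded martingale, which limits their number. An induction over the range of the function turns this into a bound on capacity.

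### 1.3 Related work

The conductance lower bound of [3] applies to all liftings; see [1,5,11] for extensions and analogues. In our setting it gives only $\Omega(d)$. Jung, Shah and Shin [10] study the total size of a lifting, without our locality requirement. The two-state construction of [7] has recently been used in guided sampling from generative models [9,12].

The closest lower bound is due to Golowich, Moitra and Rohatgi [6]. For errors of a constant factor, they show that any approximate leaf sampler needs $\Omega(d^2/\log^2d)$ queries. No query bound of this kind can give $\delta d^2$ throughout our range. Indeed, a single descent guided by the estimates has relative entropy error $O(\delta^2d)$. On binary trees it is therefore almost uniform after $O(d)$ queries when $\delta=o(d^{-1/2})$, although $\delta d^2$ can then be nearly $d^{3/2}$.

Exploiting the gaps among $k$ acceptance probabilities is familiar from work on regular branching programs [2]. Our walk differs in moving both ways and in having arbitrary state weights. The upper bound uses a counter in the spirit of finite-memory hypothesis testing [8]. Its leaf traps, its use of return times, and its passage from hitting times to mixing come from [7].

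## 2 Preliminaries

All implicit constants are absolute, and $1/d\le\delta\le1$ throughout.

### 2.1 Markov chains, liftings and local rules

**Flows.** We specify a chain by flows $Q(x,y)\ge0$ such that each state $x$ has the same total inflow and outflow $W_x$, its *weight*. The transition probabilities are $Q(x,y)/W_x$, and the stationary distribution is proportional to $W$. States of weight zero play no role. The mixing time $\tau$ is the time needed to come within variation distance $1/4$ of stationarity from every state. A reducible chain has $\tau=\infty$, so in lower bounds we assume irreducibility.

**The Sinclair–Jerrum chain.** An *instance* is a rooted tree with all leaves at depth $d$, together with estimates $\widetilde N_v$ of the number $N_v$ of leaves below each node $v$. They satisfy $(1+\delta)^{-1}\le\widetilde N_v/N_v\le1+\delta$ and are exact at leaves. Let $N$ be the total number of leaves.

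We use the version of the chain given in [7]. The edge from $v$ to its parent carries flow $\widetilde N_v$ in each direction. A leaf has a self-loop of flow $4d-1$. Every other node has a self-loop equal to the sum of the flows on its edges. The subtree of $v$ then has weight at most $12dN_v$, and the leaves have stationary probability at least $1/3$.

**Local rules.** A lifting of width $k$ replaces $v$ by the *fiber* $F_v=\{v\}\times[k]$, so that the flows from $F_u$ to $F_v$ sum to the original flow from $u$ to $v$. From now on $Q$ denotes the lifted flow.

Fix $d$ and $\delta$. A *local rule* of radius $R\ge1$ assigns a lifting to each instance, so that the flows leaving $F_u$ are determined by the ball of radius $R$ around $u$. The nodes of this ball are labeled with their names, depths and estimates. The rule is *symmetric* if it ignores names, that is, if every isomorphism of balls preserving depths and estimates also preserves these flows.

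### 2.2 Currents and capacity

For a function $g$ on states, write $\nabla g=g(y)-g(x)$ on a transition $(x,y)$, and put $\mathcal Dg(x)=\sum_yQ(x,y)\nabla g$. We call $g$ *harmonic* at $x$ if $\mathcal Dg(x)=0$. In that case, if $\chi'$ is $(1/r)$-Lipschitz, Taylor's theorem gives
$$|\mathcal D(\chi\circ g)(x)|\le\frac1r\sum_yQ(x,y)(\nabla g)^2.\tag{1}$$

The *current* of $g$ through the edge $e$ from a node $u$ to its child $v$ is
$$I_e(g)=\sum_{x\in F_u,\ y\in F_v}\big(Q(y,x)g(x)-Q(x,y)g(y)\big).$$
Let $I_v(g)$ be the total current from $v$ to its children. Conservation of flow gives
$$I_e(g)-I_v(g)=\sum_{x\in F_v}\mathcal Dg(x).\tag{2}$$

A *block* consists of a node $z$ and its descendants down to a fixed level at least two below $z$. Its *top* is $F_z$, its *bottom* consists of the fibers on the last level, and its other states are *interior*. The *energy* $\mathcal E(g)$ is the sum of $Q(x,y)(\nabla g)^2$ over transitions with an interior endpoint. Let $\mathcal Hg$ agree with $g$ on the top and bottom and be harmonic in the interior.

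An *excursion* enters the interior along a transition, weighted by its flow, and follows the chain until it leaves the interior. Let $\Lambda(x,y)$ be the weight of excursions from $x$ to $y$. Excursions from top to bottom and from bottom to top are *crossings*. By conservation, both kinds have the same total weight, which we call $\mathrm{Cap}$.

**Lemma 2.1.** *For every function $g$ on a block with top $F_z$:*

1. $I_z(\mathcal Hg)=\sum_{\rm bottom\to top}\Lambda(x,y)g(y)-\sum_{\rm top\to bottom}\Lambda(x,y)g(y)$;
2. $|I_z(g)-I_z(\mathcal Hg)|\le\sum_{x\ \rm interior}|\mathcal Dg(x)|$;
3. $\mathcal E(\mathcal Hg)=\sum_{x,y}\Lambda(x,y)(g(y)-g(x))^2$.

*Proof.* By stationarity, the excursions visit each interior state $x$ with total weight $W_x$. The value $\mathcal Hg(y)$ is the expected value of $g$ at the exit, starting from $y$. Substituting this into $I_z$ gives (1.), since the excursions from top to top cancel. The difference $\mathcal Hg(y)-g(y)$ is the expected sum of $\mathcal Dg(x)/W_x$ over the visits before exit, which gives (2.). Orthogonality of martingale increments gives (3.). □

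In particular, the harmonic function $u$ equal to 1 on the top and 0 on the bottom satisfies
$$I_z(u)=\mathrm{Cap},\qquad\mathcal E(u)=2\,\mathrm{Cap}.\tag{3}$$

**Lemma 2.2.** *Every lifting has $\tau\ge d$. If the tree begins with a path of length $\lfloor d/4\rfloor$ ending at $z$, then $\tau=\Omega(dN/\mathrm{Cap})$ for every block with top $F_z$.*

*Proof.* From any start, the chain is at a leaf at time $\tau$ with probability at least $1/12$. Starting at the root gives $\tau\ge d$.

Now start from stationarity conditioned on the initial path, whose weight is at least $dN/4$. At all times, state $x$ has probability at most $4W_x/(dN)$. Hence a downward crossing begins at any given time with probability at most $4\,\mathrm{Cap}/(dN)$. Reaching a leaf requires such a crossing. □

We also need a standard Carleson-type inequality.

**Lemma 2.3.** *Let $(X_j)_{j=0}^n$ and $(Y_j)_{j=0}^n$ be martingales for one filtration, with $X_j\in[0,M]$. Put $\Delta_j=X_j-X_{j-1}$. Then*
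$$\mathbb E\sum_j\Delta_j^2Y_j^2\le8M^2\,\mathbb EY_n^2,\qquad\mathbb E\Big(\sum_j\Delta_j^2\Big)^2\le4M^4.$$

*Proof.* The sum $S_j=\sum_{i\ge j}\Delta_i^2$ has conditional expectation at most $2M^2$ at time $j$. Put $Z_0=0$ and $Z_j=\max_{1\le i\le j}Y_i^2$. Then $\sum_j\Delta_j^2Z_j=\sum_j(Z_j-Z_{j-1})S_j$ has expectation at most $2M^2\mathbb EZ_n$, and Doob's inequality gives the first bound. The second follows from $S_1^2\le2\sum_j\Delta_j^2S_j$. □

## 3 The hard instances

Let $B$ be an even integer, and set
$$m=\lceil2/\delta\rceil,\qquad\varepsilon=1/m,\qquad b=2R+2,\qquad L=\lfloor d/(4b)\rfloor.$$
We assume $m^L\le B^{d/2}$. We build a fixed tree with fixed names and estimates, and delete some branches at random.

**Step 1: Hubs and units.** The tree starts with a path of length $\lfloor d/4\rfloor$ whose estimates are all $N=(Bm)^L$. Its last node is a *hub*. Below a hub $z$ we hang $B$ *units*.

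A unit $c$, with top hub $z_c=z$, has a *main path* $v_1,\dots,v_b$ descending from $z$, and a *side path* $v'_{R+2},\dots,v'_b$ descending from $v_{R+1}$. With $x_c=\widetilde N_z/B$, the estimates are:

- $x_c$ on $v_1,\dots,v_{R+1}$;
- $(1-\varepsilon)x_c$ on the rest of the main path;
- $2\varepsilon x_c$ on the side path.

The endpoints $w_c=v_b$ and $w'_c=v'_b$ are new hubs, and the other nodes of the two paths are *inner* nodes of $c$. Write $e_c=(z,v_1)$ and $\bar e_c=(v_{b-1},v_b)$. We repeat this construction for $L$ *stages*.

**Step 2: Leaves.** Each hub at the end of stage $L$ has an integer estimate between 1 and $m^L$, and at least $d/2$ levels remain. Attach to it a tree of branching factor at most $B$ with exactly that many leaves. This tree has exact estimates, and its shape depends only on its number of leaves.

**Step 3: Coins.** Pair up the units of each hub, and toss an independent fair coin for each pair. The coin selects one unit to keep its side path. In the other, the side path and everything below it are deleted. Write $s_c=+1$ if $c$ keeps its side path and $s_c=-1$ otherwise. Undeleted nodes are *present*.

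By induction from below, each pair has $2(1-\varepsilon)x_c+2\varepsilon x_c=2x_c$ leaves. So the only inexact estimates are those on $v_1,\dots,v_{R+1}$, where the true count is $(1\pm\varepsilon)x_c$. Since $\varepsilon\le\delta/2$, every outcome is a valid instance. We use two further facts.

**(A)** Given that $z$ is present, consider the present hubs $t$ stages below it that are reached through exactly $j$ side paths. Their expected total estimate is $\widetilde N_z\Pr[\mathrm{Bin}(t,\varepsilon)=j]$.

**(B)** Under a rule of radius $R$, the flows leaving a present hub depend on no coin. Those leaving an inner node of $c$ depend only on $s_c$. The flows across $e_c$ and $\bar e_c$ depend on no coin, because their endpoints are more than $R$ away from the side path.

## 4 Analysis of the hard instances

**Theorem 4.1.** *Let $\delta\in[1/d,1]$, and consider any local rule of width $k$ and radius $R$.*

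*(a) On some instance of branching factor at most $2d^7$, we have $\tau=\Omega(\delta d^2/(Rk^3))$.*

*(b) If the rule is symmetric, then $\tau=\Omega\big(\delta d^2/((R+\log(2/\delta))k^3)\big)$ on some binary instance.*

*Proof.* We begin with (a), taking $B=2d^7$. Since $\tau\ge d$, we may assume $k\le d$ and $d\ge8b$. As $m\le3d\le B$, the construction of Section 3 applies.

Let $\mathcal B(z,\ell)$ be the random block formed by the $\ell$ stages below a hub $z$. Expectations concerning it are conditional on $z$ being present. A *potential of range $M$* is a $[0,M]$-valued function on this block that is harmonic in the interior. It may depend arbitrarily on all the coins. Let $P(M,\ell,\theta,\beta)$ be the statement that
$$\mathbb E\,I_z(f)\le\theta\widetilde N_z+\beta\,\mathbb E\,\mathcal E(f)$$
for every block $\mathcal B(z,\ell)$ and every potential $f$ of range $M$ on it.

We need three lemmas. The first converts this statement into a capacity bound, and the others increase $\ell$ and $M$.

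**Lemma 4.2.** *If $P(M,\ell,\theta,\beta)$ holds and $4\beta M\ge1$, then every $\mathcal B(z,\ell)$ has $\mathbb E\,\mathrm{Cap}\le8\theta\beta\widetilde N_z$.*

*Proof.* Apply $P$ to $u/(4\beta)$ and use (3). □

**Lemma 4.3.** *$P(M,\ell,\theta,\beta)$ implies $P(M,4\ell,\theta,\beta/4)$.*

*Proof.* Cut the block into four layers of $\ell$ stages. By (2), $I_z(f)$ is the sum of $I_w(f)$ over the present hubs $w$ at the top of any one layer. Apply $P$ to their blocks, use (A), and average over the four layers. □

**Lemma 4.4.** *Suppose that $P(M/5,\ell,\theta,\beta)$ holds, and that every $\mathcal B(w,\ell)$ has $\mathbb E\,\mathrm{Cap}\le\gamma\widetilde N_w$. Then for every integer $G\ge1$, $P(M,\ell+8G/\varepsilon,\theta',\beta')$ holds with*
$$\theta'=\theta+O\Big(Me^{-G}+\frac{Mk\sqrt\gamma}{G}+\frac M\varepsilon\sqrt{\frac kB}\Big),\qquad\beta'=\beta+O\Big(\frac kM+\frac{k^3}{MG}\Big).$$

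*Proof.* Put $a=8G/\varepsilon$ and $r=M/(120k)$. Let $f$ be a potential of range $M$ on $\mathcal B(z_0,a+\ell)$. Write $\widetilde N=\widetilde N_{z_0}$ and $\bar{\mathcal E}=\mathbb E\,\mathcal E(f)$.

For $1\le j\le G$, let $\mathcal C_j$ be the set of units $c$ in the first $a$ stages for which the path from $z_0$ to $z_c$ uses exactly $j-1$ side paths. Let $\mathcal C=\bigcup_j\mathcal C_j$, and let $p_c$ be the probability that $z_c$ is present.

Let $\mathcal F_c$ be generated by all coins at or below $w_c$ and $w'_c$ in the tree before deletion. On $F_{z_c}$, on $c$ and on the part of the block below $c$, define
$$f_c^\pm=\mathbb E[f\mid z_c\text{ present},\ s_c=\pm1,\ \mathcal F_c].$$
By (B), $f_c^\pm$ is harmonic at the interior states below $z_c$, for the flows corresponding to $s_c=\pm1$. Put $\varphi_c=f_c^+-f_c^-$ wherever both are defined.

Let $V_c$ be the set of values taken by $f_c^+$ and $f_c^-$ on the fibers of $z_c$ and of the two ends of $\bar e_c$. Thus $|V_c|\le6k$. Define $\chi_c$ by $\chi_c(0)=0$ and
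$$\chi_c'(t)=\min\{1,\ (2-\mathrm{dist}(t,V_c)/r)_+\},$$
and put $\psi_c(t)=t-\chi_c(t)$. Both functions are 1-Lipschitz, have $(1/r)$-Lipschitz derivatives, and are determined by $\mathcal F_c$. The function $\psi_c$ is constant within distance $r$ of each point of $V_c$. The function $\chi_c$ maps $[0,M]$ into $[0,24kr]=[0,M/5]$.

**Step 1: Almost all the current enters side paths.** Fix $j\le G$. The present hubs $w'_c$ with $c\in\mathcal C_j$ form a cutset, together with the present hubs $a$ stages below $z_0$ that are reached through fewer than $j$ side paths. By (A) and the Chernoff bound, the latter hubs have expected total estimate at most $e^{-G}\widetilde N$. Since $|I_w(f)|\le M\widetilde N_w$ at a hub, (2) gives
$$\mathbb E\,I_{z_0}(f)\le Me^{-G}\widetilde N+\sum_{c\in\mathcal C_j}\frac{p_c}2\,\mathbb E\big[I_{w'_c}(\chi_c\circ f_c^+)+I_{w'_c}(\psi_c\circ f_c^+)\big].\tag{4}$$

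**Step 2: The part with small range.** On $\mathcal B(w'_c,\ell)$, the function $h_c=\mathcal H(\chi_c\circ f_c^+)$ is a potential of range $M/5$. By Lemma 2.1 and (1), on this block
$$\mathcal E(h_c)\le\mathcal E(f_c^+),\qquad|I_{w'_c}(\chi_c\circ f_c^+)-I_{w'_c}(h_c)|\le\mathcal E(f_c^+)/r.$$
These blocks are disjoint as $c$ ranges over $\mathcal C_j$. Conditional expectation does not increase expected energy, by Jensen's inequality and (B). Applying the hypothesis to each $h_c$ and using (A), we obtain
$$\sum_{c\in\mathcal C_j}\frac{p_c}2\,\mathbb E\,I_{w'_c}(\chi_c\circ f_c^+)\le\theta\widetilde N+(\beta+1/r)\bar{\mathcal E}.\tag{5}$$
We will bound the terms containing $\psi_c$ for all $G$ values of $j$ together.

**Step 3: Comparing the two outcomes of a coin.** Let $D_c^\pm$ be the sum of $Q(x,y)(\nabla f_c^\pm)^2$ over transitions that leave an inner node of $c$, leave $w'_c$, or cross $e_c$ downward. A transition is counted for at most two units, so Jensen's inequality gives
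$$\sum_{c\in\mathcal C}p_c\,\mathbb E(D_c^++D_c^-)\le4\bar{\mathcal E}.\tag{6}$$
Summing (2) over the unit and using (1), we get
$$I_{e_c}(\psi_c\circ f_c^+)=I_{\bar e_c}(\psi_c\circ f_c^+)+I_{w'_c}(\psi_c\circ f_c^+)+O(D_c^+/r),$$
$$I_{e_c}(\psi_c\circ f_c^-)=I_{\bar e_c}(\psi_c\circ f_c^-)+O(D_c^-/r).$$
By (B), the functionals $I_{e_c}$ and $I_{\bar e_c}$ are the same in both lines.

In each left-hand side, replace the value at the head of every downward transition by the value at its tail. This costs $O(D_c^\pm/r)$, because $\psi_c'$ vanishes on $V_c$. The resulting expressions involve only values on $F_{z_c}$, and they differ by at most $2x_c\max_{F_{z_c}}|\varphi_c|$. Subtracting the two lines gives
$$I_{w'_c}(\psi_c\circ f_c^+)=-I_{\bar e_c}(\psi_c\circ f_c^+-\psi_c\circ f_c^-)+O\Big(\frac{D_c^++D_c^-}r+x_c\max_{F_{z_c}}|\varphi_c|\Big).\tag{7}$$

To bound the last term, condition on a hub $z$ being present and fix $x\in F_z$. For a unit $c$ of $z$, the variable $s_c\varphi_c(x)/2$ is the orthogonal projection of $f(x)$ onto $\{s_cY:Y\text{ is }\mathcal F_c\text{-measurable}\}$. Units in different pairs give orthogonal subspaces, so $\sum_c\mathbb E\varphi_c(x)^2\le8M^2$. By Cauchy–Schwarz, $\sum_c\mathbb E\max_{F_z}|\varphi_c|\le M\sqrt{8kB}$. Summing over the hubs of $a$ stages with (A) yields
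$$\sum_{c\in\mathcal C}p_cx_c\,\mathbb E\max_{F_{z_c}}|\varphi_c|=O\big(aM\widetilde N\sqrt{k/B}\big).\tag{8}$$

**Step 4: Only large responses to a coin matter.** Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals 0 on $[-\frac12,\frac12]$ and 1 outside $(-1,1)$. Define
$$\Psi_c(s,t)=(\psi_c(s)-\psi_c(t))\,\zeta\Big(\frac{s-t}r\Big),\qquad g_c=\Psi_c(f_c^+,f_c^-).$$
Two points of $V_c$ within distance $r$ have the same image under $\psi_c$. The main term of (7) is therefore exactly $-I_{\bar e_c}(g_c)$.

The function $\Psi_c$ vanishes when $|s-t|\le r/2$, so
$$|g_c|\le2\varphi_c^2/r.\tag{9}$$
Its gradient is $O(1/r)$-Lipschitz, since $|\psi_c(s)-\psi_c(t)|\le r$ wherever the cutoff varies. At an interior state $x$ at or below $w_c$, both $f_c^+$ and $f_c^-$ are harmonic for the same flows. The Taylor remainder of $\Psi_c$ on a transition $(x,y)$ vanishes if $|\varphi_c(x)|$ and $|\varphi_c(y)|$ are both less than $r/2$. Hence
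$$|\mathcal Dg_c(x)|\le O(r^{-3})\sum_yQ(x,y)\big(\varphi_c(x)^2+\varphi_c(y)^2\big)\big((\nabla f_c^+)^2+(\nabla f_c^-)^2\big).\tag{10}$$

We sum this over $c$, one transition at a time. Fix $(x,y)$ with $x\in F_v$. Condition on $v$ being present and, if $v$ is an inner node, on the coin of its unit. This fixes $Q(x,y)$.

Let $c_1,c_2,\dots$ be the units $c\in\mathcal C$ such that $v$ is at or below $w_c$, listed from the bottom up. None of their coins has been fixed. Consider the Doob martingales of $f(x)$, $f(y)$ and $\nabla f$ for the filtration
$$\mathcal F_{c_1}\subseteq\sigma(\mathcal F_{c_1},s_{c_1})\subseteq\mathcal F_{c_2}\subseteq\sigma(\mathcal F_{c_2},s_{c_2})\subseteq\cdots.$$
When $s_c$ is revealed, the first two martingales change by $s_c\varphi_c(x)/2$ and $s_c\varphi_c(y)/2$. The third takes the value $\nabla f_c^+$ or $\nabla f_c^-$, with equal probability. Under our conditioning, Lemma 2.3 therefore gives
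$$\mathbb E\sum_i\big(\varphi_{c_i}(x)^2+\varphi_{c_i}(y)^2\big)\big((\nabla f_{c_i}^+)^2+(\nabla f_{c_i}^-)^2\big)=O(M^2)\,\mathbb E(\nabla f)^2,$$
$$\mathbb E\Big(\sum_i\varphi_{c_i}(y)^2\Big)^2=O(M^4).\tag{11}$$
Let $Z$ be the sum of $|\mathcal Dg_c(x)|$ over all $c\in\mathcal C$ with $z_c$ present, and all interior states $x$ at or below $w_c$. The first estimate and (10) show that
$$\mathbb EZ=O(M^2\bar{\mathcal E}/r^3).\tag{12}$$

**Step 5: Moving the current to the last $\ell$ stages.** For each present hub $w$ that is $a$ stages below $z_0$, define $g^w$ on $\mathcal B(w,\ell)$ to be the sum of $g_c$ over those $c\in\mathcal C$ with $w$ at or below $w_c$. Apply (2) between each $\bar e_c$ and these hubs, and then apply the first two parts of Lemma 2.1 to $g^w$. This gives
$$\Big|\sum_{c\in\mathcal C:\ z_c\text{ present}}I_{\bar e_c}(g_c)\Big|\le Z+\sum_w\ \sum_{\text{crossings of }\mathcal B(w,\ell)}\Lambda(x,y)\,|g^w(y)|.$$

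The crossings have expected total weight at most $2\gamma\widetilde N$. Every excursion ends with a transition out of the interior of its block, and by (A) these transitions have expected total flow $2\widetilde N$. Applying (9) and (11) to each such transition, we find
$$\mathbb E\sum_w\sum_{x,y}\Lambda(x,y)\,g^w(y)^2=O(\widetilde NM^4/r^2).$$
Cauchy–Schwarz and (12) now yield
$$\Big|\sum_{c\in\mathcal C}p_c\,\mathbb E\,I_{\bar e_c}(g_c)\Big|=O\big(M^2\bar{\mathcal E}/r^3+\sqrt\gamma\,M^2\widetilde N/r\big).\tag{13}$$

Finally, average (4) over $j=1,\dots,G$, and substitute (5)–(8) and (13):
$$\mathbb E\,I_{z_0}(f)\le(\theta+Me^{-G})\widetilde N+\Big(\beta+\frac1r\Big)\bar{\mathcal E}+\frac1G\,O\Big(\frac{\bar{\mathcal E}}r+\frac{M^2\bar{\mathcal E}}{r^3}+aM\widetilde N\sqrt{\frac kB}+\frac{\sqrt\gamma M^2\widetilde N}r\Big).$$
Inserting the values of $a$ and $r$ proves the lemma. □

We return to Theorem 4.1. We establish $P(5^i,\ell_i,\theta_i,4^{-i}\beta_i)$ by induction, for as long as $\ell_i\le L$, where
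$$\ell_0=1,\qquad\ell_{i+1}=4\ell_i+8k^23^i/\varepsilon.$$
Note that $4^i\le\ell_i\le9k^24^i/\varepsilon$. A function of range 1 has current at most $\widetilde N_z$ at a hub, so we may start with $\theta_0=1$ and $\beta_0=k$.

For the inductive step, first apply Lemma 4.3. Lemma 4.2 then supplies $\gamma=2\theta_i\beta_i4^{-i}$ for blocks of $4\ell_i$ stages. Lemma 4.4, with $M=5^{i+1}$ and $G=k^23^i$, gives
$$\beta_{i+1}=\beta_i+O\big(k(4/5)^i\big),$$
$$\theta_{i+1}=\theta_i+O\Big(5^ie^{-3^i}+(5/6)^i\frac{\sqrt{\theta_i\beta_i}}k+\frac{5^i}\varepsilon\sqrt{\frac kB}\Big).$$
The first recurrence shows that $\beta_i=O(k)$. In the second, the last term is $O(2^{-i})$, because $4^i\le d$, $1/\varepsilon\le3d$, $k\le d$ and $B=2d^7$. Hence $\theta_{i+1}\le(1+O((5/6)^i))\theta_i$, and so $\theta_i=O(1)$.

Take the largest $i$ with $\ell_i\le L$, so that $4^{-i}=O(k^2/(\varepsilon L))$. By Lemma 4.2, the block of $\ell_i$ stages below the first hub has
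$$\mathbb E\,\mathrm{Cap}=O\Big(\frac{k^3N}{\varepsilon L}\Big)=O\Big(\frac{Rk^3N}{\delta d}\Big).$$
Some outcome of the coins satisfies the same bound, and Lemma 2.2 proves (a).

For (b), take $B=2$ and increase $R$ by $\lceil\log_2m\rceil$, so that $m^L\le2^{d/2}$. The only other use of large $B$ was to make (8) small. We show that its left-hand side can now be taken to be zero.

For a hub $z$, let $\sigma_z$ exchange its two units, along with their descendants, and act accordingly on the coins. Since the rule is symmetric, $\sigma_z$ preserves flows. Restrict the statement $P$ to potentials that are invariant under this joint action on states and coins, for every hub at or below the top of their block.

The function $u$ is invariant, and restrictions to smaller blocks remain invariant. If $f$ is invariant, then so is each $h_c$: the exchanges at or below $w'_c$ commute with the conditional expectations defining $f_c^\pm$, and they fix the fibers defining $V_c$. All three lemmas therefore hold for this class.

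The exchanges at or below $z$ fix $F_z$ and act transitively on the outcomes of the coins at or below $z$. So an invariant potential on $F_z$ does not depend on those coins, and $\varphi_c=0$ on $F_{z_c}$. The term containing $\sqrt{k/B}$ disappears, and the same induction proves (b). □

## 5 What extra states can achieve

Call a rule *scale-free* if multiplying all estimates in a leafless ball by a constant multiplies its flows by that constant, whenever both balls occur in instances. Now consider leafless balls in a path, with estimates equal to 1 down to some depth and $1+\xi$ below it. Call the rule *affine* if its flows on such balls are affine functions of $\xi\in[0,\delta]$. The rule of [7] has width 2 and radius 1, and is symmetric, scale-free and affine.

### 5.1 A faster lifting

**Theorem 5.1.** *There is a constant $c_0>0$ such that, whenever $4\le k\le\min\{c_0\delta^{-1/2},\delta d\}$, some symmetric, scale-free, affine rule of width $k$ and radius 1 has $\tau=O(\delta d^2/k)$ on every instance.*

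*Proof.* Put $n=k-2$, $\mu=1/(3(n-1))$ and $t_0=\delta d^2/n$. The idea is that a particle must pass through $n-1$ intermediate states before it reverses direction.

**Step 1: Lanes.** Each non-root node has states $(v,0),\dots,(v,n)$. On the edge above $v$, lane 0 carries $\frac23\widetilde N_v$ upward and lane $n$ carries $\frac23\widetilde N_v$ downward. Each of the other, *middle*, lanes carries $\mu\widetilde N_v$ in both directions. All lanes meet in a single root state, which keeps its self-loop.

**Step 2: Lane changes.** Let $v$ be neither the root nor a leaf, and put $\Delta_v=\widetilde N_v-\sum_w\widetilde N_w$, summing over its children. Then $|\Delta_v|\le3\delta\widetilde N_v$. For $1\le i\le n$, send flow $2\delta\widetilde N_v+\Delta_v/3$ from $(v,i)$ to $(v,i-1)$, and $2\delta\widetilde N_v-\Delta_v/3$ back. This conserves flow and uses $4n\delta\widetilde N_v\le\widetilde N_v$ of the original self-loop. The rest becomes a self-loop at $(v,n)$.

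**Step 3: Traps.** At a leaf $v$, send flow $2/3$ from $(v,i)$ to $(v,i-1)$ for each $i\ge1$. Join an extra *trap* state to $(v,n)$ by flow $n/(\delta d)\le1$ in both directions, and give it the rest of the self-loop. A trap has weight between $2d$ and $4d$, so its mean holding time is between $2t_0$ and $4t_0$. The traps together have stationary probability at least $1/6$.

We first analyze the middle lanes. Put $\eta_v=1-N_v/\widetilde N_v$. Then $|\eta_v|\le\delta$ and $\Delta_v=\eta_v\widetilde N_v-\sum_w\eta_w\widetilde N_w$. Let $h=0$ at the root and, for $v$ with parent $u$, let
$$h(v)=(1-2n\delta)h(u)-2(n-1)\eta_v.$$
By induction $|h|\le1$, and so $|h(v)-h(u)|\le4n\delta$.

Set $Y(v,i)=i+1+h(v)\in[0,2n]$. At a non-leaf middle state, lane changes contribute $-\frac23\Delta_v$ to $\mathcal DY$. Tree edges contribute
$$\tfrac23\Delta_v+2n\delta\mu\Big(\widetilde N_vh(u)-\sum_w\widetilde N_wh(v)\Big).$$
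Thus $\mathcal DY=O(n\delta^2\widetilde N_v)$. Let $\Phi=Y/n-Y^2/(8n^2)$, but set $\Phi=0$ at the root; this change can only decrease $\mathcal D\Phi$ elsewhere. For small $c_0$,
$$\mathcal D\Phi\le O(\delta^2\widetilde N_v)-\frac{4\delta\widetilde N_v}{8n^2}\le-\frac{\delta\widetilde N_v}{4n^2},$$
and the state has weight $O(\widetilde N_v/n)$. A middle state at a leaf has weight at most 1 and $\mathcal D\Phi\le-1/(3n)+4\delta\mu\le-1/(6n)$. In the middle lanes, then, each step decreases $\Phi$ by $\Omega(\delta/n)$ in expectation. It increases the depth by at most $3\delta$ in expectation.

We have $0\le\Phi\le2$, with $\Phi\le3/n$ on lane 1 and $\Phi\ge1/2$ on lane $n$. Run the chain from a middle state $x$ until it reaches lane 0, lane $n$ or the root. By optional stopping:

- the expected duration is $O(n\Phi(x)/\delta)=O(d\Phi(x))$;
- the expected increase in depth is at most $O(n\Phi(x))$;
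- the run ends in lane $n$ with probability at most $\min\{1,2\Phi(x)\}$.

Let $H$ be the expected hitting time of the root, and put $H^*=H-\kappa\cdot\mathrm{depth}$, where $\kappa=C\delta d/n$. We choose the constant $C$ below and take $c_0$ small enough that $C\delta\le1$. Then $\kappa n\le d$, and the implicit constants in the next three displays do not depend on $C$.

Let $A$ be the maximum of $H^*$ on lane 0 and the root. Let $S\ge0$ be least such that $H^*\le A+S$ on lane $n$. For a middle state $x$, the three estimates above give
$$H^*(x)\le A+O(d\Phi(x))+\min\{1,2\Phi(x)\}S.\tag{14}$$

Flow $\frac23\widetilde N_v$ enters the subtree of $v$ at $(v,n)$. The subtree has weight at most $24d\widetilde N_v$, and only $\frac13\widetilde N_v$ leaves it through middle lanes. By stationarity, a particle started at $(v,n)$ leaves the subtree in expected time at most $36d$, and leaves through a middle lane with probability at most $1/2$. With (14) this gives
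$$S\le O(d)+S/2.$$
Hence $S=O(d)$, and $H^*\le A+O(d/n)$ on lane 1.

Suppose that $A>0$ is attained at $x=(v,0)$. Since $\mathcal DH(x)=-W_x\ge-\widetilde N_v$,
$$\big(\tfrac23\kappa-1\big)\widetilde N_v\le\mathcal DH^*(x)\le3\delta\widetilde N_v\cdot O(d/n).$$
This is false for large $C$, as $\delta d/n\ge1$. So $A=0$, and $H=O(t_0)$ at every state, including the traps.

Divide a long run into cycles that go from the root to a trap and back. The return leg has mean length $O(t_0)$ and contains all the time spent in traps, which is at least $1/6$ of the total. So the outward leg also has mean length $O(t_0)$.

Let $t$ be a large constant multiple of $t_0$. Let $\lambda$ be the law of the first trap reached from the root, restricted to the event that this takes at most $t/2$ steps. It has mass at least $1/2$. From any state, the chain reaches the root within $t/2$ steps with probability at least $1/2$. A trap holds it for $t$ steps with probability $\Omega(1)$. Thus the law at time $t$ dominates $\Omega(1)\cdot\lambda$ from every start, and $\tau=O(t_0)$. □

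### 5.2 A matching bound for affine rules

**Theorem 5.2.** *Every scale-free affine rule of width $k$ and radius $R$ has $\tau=\Omega(\delta d^2/(R^2k))$ on some instance whose tree is a path.*

*Proof.* Since $\tau\ge d$, we may assume $d/R$ is large. In the middle half of the path, let the estimates alternate between runs of 1 and runs of $1+\delta/2$, each of length $2R+2$. Elsewhere let them be 1. Let $K$ be the capacity of this middle block, and let $u$ be as in (3).

Consider a segment from the middle edge $e$ of a run of ones to the middle edge $e'$ of the next run. Let $Q_\xi$ be the flows that the rule produces when this second run has estimate $1+\xi$. Affinity gives $Q_0\le Q_0+Q_\delta=2Q_{\delta/2}$. Across $e$ the flows do not depend on $\xi$, and across $e'$ they equal $(1+\xi)Q_0$.

The set $V$ of values of $u$ on the segment has size at most $n=(2R+4)k$. Put $r=K/(4n)$, and let $\psi'$ be the indicator of the points at distance more than $r$ from $V$. The function $t-\psi(t)$ varies by at most $2nr=K/2$, so $I_e(\psi\circ u)\ge K/2$. Also, $|\nabla(\psi\circ u)|\le(\nabla u)^2/r$ on every transition of the segment.

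Let $D$ be the energy of $u$ on the segment, and let $J$ be the current of $\psi\circ u$ through $e'$ under $Q_0$. Applying (2) under $Q_{\delta/2}$ and under $Q_0$ gives
$$|I_e(\psi\circ u)-(1+\delta/2)J|\le D/r,\qquad|I_e(\psi\circ u)-J|\le2D/r.$$
Eliminating $J$ yields $D\ge\delta Kr/16=\Omega(\delta K^2/(Rk))$. There are $\Omega(d/R)$ disjoint segments, and the total energy is $2K$. So $K=O(R^2k/(\delta d))$, and Lemma 2.2 completes the proof. □

## 6 Conclusions and future work

For trees of unrestricted branching factor, the bound of Hayes and Sinclair is optimal among local rules of bounded width and radius. Additional momentum values do help, but the gain is at most polynomial in their number.

The main remaining question is the exponent of $k$. In the range of Theorem 5.1 it lies between 1 and 3, and we conjecture that it is 1. The extra factor $k^2$ enters at (12), where the energy of one transition is charged once for each large jump of a martingale.

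Three restrictions also remain. We have no bound like Theorem 4.1 on binary trees for rules that may tell two identical children apart. We define locality through stationary flows, so we do not cover liftings with local transition probabilities but nonlocal stationary weights. Finally, our slow starting distribution is spread over the top quarter of the levels. This bounds the worst-case mixing time studied in [7], but it does not exclude faster mixing from a specially chosen state at the root.
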